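# Unit-Cost Minimum-Peak-Cost Flow Over Time with Free Waiting Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** If every unit of flow ties up a vehicle or a worker while it moves, the price of a transport plan is the largest amount of flow in motion at one time. Minimising this amount is the unit-cost case of the minimum-peak-cost flow problem of Anapolska et al., in which flow may wait at nodes free of charge. They studied temporally repeated solutions and left the complexity of the unrestricted problem open.

We show that, with numbers encoded in binary, the exact decision problem is EXPTIME-complete, and NEXPTIME-complete for integral flows in discrete time. This holds for maximum flows on a constant number of parallel paths with at most three arcs each. In particular, no exact polynomial-time algorithm exists, whether or not P = NP. We complement this with results for fractional flows in arbitrary unit-cost networks with any number of sources and sinks. The minimum peak cost is at most twice the minimum average cost, and a flow within this bound can be found in polynomial time. An additive error of $\varepsilon$ times the demand is achievable in time polynomial in the input size and $1/\varepsilon$. Both algorithms meet the time horizon, the capacities and the demands exactly.

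## 1 Introduction

A hospital has to move a number of beds before a deadline. A moving bed needs one porter, a parked bed needs none, and corridors have limited capacity. How many porters must be on duty? Anapolska et al. [1] model such questions by the *Minimum-Peak-Cost Flow* problem (MPCF). It asks for a flow over time that minimises the largest cost incurred at any moment. With unit costs, the cost at a moment is the amount of flow on the arcs.

Unit costs appear to be the benign case. On series-parallel networks, a greedy algorithm finds the best fractional temporally repeated flow [1]. Temporally repeated flows never wait, however, and waiting is the natural way to flatten a peak. We show that the unrestricted problem is as hard as any problem solvable in exponential time, even when there are no routing decisions to make. We then show that its optimum is determined, up to a factor of two, by the total amount of work.

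### 1.1 Related work

**Peak costs.** The results of [1] mostly concern temporally repeated flows. They include strong NP-hardness of the integral problem with costs in $\{0,1\}$, which carries over to unrestricted integral flows in discrete time. They also include polynomial algorithms for several cases with unit costs or long time horizons. The complexity of unrestricted fractional solutions is left open there. Melkonian [15] studies a related model that bounds the amount of flow on each arc separately.

**Transshipments and flows with costs.** Maximum flows over time [6] and feasible transshipments over time [10, 5] can be computed in polynomial time; see [17] for a survey. Minimising the total cost is NP-hard [13], and Kamiyama [12] recently proved it PP-hard on a fixed graph. Fleischer and Skutella [4] show that waiting never reduces the total cost, and they give approximation schemes that extend the time horizon. For one source and one sink, Frascaria and Olver [7] minimise travel time plus scheduling costs by successive shortest paths.

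**Periodic problems and side constraints.** Orlin [16] and Marathe et al. [14] show that problems become much harder when their instances are described by repeating a small pattern. Dobkin, Lipton and Reiss [3] express Horn formulas as linear programmes. Itai [11] shows that flows with equality constraints between arcs express all linear programmes. Our reduction builds on these three ideas. The difficulty is to realise them in a network whose data do not change over time, with only one unweighted side constraint per time point.

### 1.2 Our contribution

Section 2 defines the problem and records two basic properties. In Section 3 we prove the main result: the decision version of unit-cost MPCF is EXPTIME-complete, and its integral discrete-time version is NEXPTIME-complete. The hard instances are series-parallel, have a constant number of arcs, ask for a maximum flow and have a short time horizon in the sense of [1]. On such instances all feasible temporally repeated flows have the same peak cost. We also show that exact algorithms need time $T^{\Omega(1)}$ for time horizon $T$. Thus the linear programme on the time-expanded network is optimal up to the constant in the exponent.

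The remaining sections treat fractional flows in arbitrary unit-cost networks with several terminals. In Section 4 we show that some flow of minimum total cost has a convex stock function at every node. This gives the tight factor two between peak and average cost. Section 5 gives a polynomial-time 2-approximation and an additive approximation scheme. The latter is an FPTAS if $T$ is at most polynomially larger than the shortest source–sink distance, which covers our hard instances. Section 6 lists open questions.

## 2 Preliminaries and definitions

### 2.1 Notation and preliminaries

We write $[k]=\{1,\dots,k\}$, $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The indicator of a statement $E$ is $\mathbb 1[E]$.

A *network* is a digraph $G=(V,A)$ with $n$ nodes, positive integer capacities $u_a$ and positive integer transit times $\tau_a$. An instance also has an integer time horizon $T$ and balances $b\in\mathbb Z^V$ that sum to zero. Nodes with $b_v>0$ are *sources* and nodes with $b_v<0$ are *sinks*. The *demand* is $D=\sum_v b_v^+>0$. In an *$s$-$t$ instance* we have $b_s=D=-b_t$. All numbers are encoded in binary.

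**Definition 1** (*Flow over time*). A flow over time $f$ consists of measurable inflow rates $f_a\colon\mathbb R\to[0,u_a]$ that vanish outside $[0,T-\tau_a)$. Let $F_a(\theta)=\int_{-\infty}^\theta f_a(\xi)\,d\xi$. The *stock* of node $v$ at time $\theta$ is
$$I_v(\theta)=b_v^++\sum_{a\in\delta^-(v)}F_a(\theta-\tau_a)-\sum_{a\in\delta^+(v)}F_a(\theta).$$
The flow is *feasible* if $I_v\ge0$ on $[0,T]$ and $I_v(T)=b_v^-$ for all $v$. It is *without waiting* if the stock is non-increasing at every source, non-decreasing at every sink and zero elsewhere.

We use two known results.

**Theorem 1** ([10, 5]). *One can decide in polynomial time whether a feasible flow exists and, if so, compute one with piecewise constant rates. This remains true for rational capacities and balances, and if transit times may be zero.*

**Theorem 2** ([4]). *Suppose that each arc charges a fixed non-negative price per unit of flow entering it. If a feasible flow exists, then the minimum total price is attained by a flow without waiting.*

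From now on, all instances are assumed to be feasible.

### 2.2 Problem statement and properties

With unit costs, the *cost at time $\theta$* is
$$c(f,\theta)=\sum_{a\in A}\big(F_a(\theta)-F_a(\theta-\tau_a)\big)=D-\sum_{v\in V}I_v(\theta).\tag{1}$$
The *peak cost* is $c^{\max}(f)=\max_\theta c(f,\theta)$. The *total cost* is $\int_0^Tc(f,\theta)\,d\theta=\sum_a\tau_aF_a(T)$.

**Definition 2** (*Unit-cost MPCF*). Unit-cost MPCF asks for a feasible flow of minimum peak cost. We denote this minimum by $\mathrm{OPT}$. We denote the minimum total cost of a feasible flow, divided by $T$, by $\mathrm{AVG}$.

For $s$-$t$ instances this is MPCF from [1] with $c\equiv1$, under the usual convention that no flow remains at inner nodes at time $T$. The formulation in [1] also admits values above $D$ and does not constrain the stocks of $s$ and $t$. This does not affect the optimum, since one can keep only $s$-$t$ paths of total value $D$ from a flow decomposition.

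A flow is *discrete* if its rates are constant between consecutive integers. It is *integral* if it is discrete and its rates are integers. Let $\mathrm{OPT}_{\mathrm{int}}$ be the minimum peak cost of an integral feasible flow.

**Remark 3.** It suffices to consider discrete flows and integer times. Indeed, replace each $F_a$ by the linear interpolation of its values at the integers. As transit times are integers, the stocks and the cost are interpolated in the same way. Feasibility, the total cost and the absence of waiting are preserved, and the peak cost does not increase.

Discrete flows are static flows in the *time-expanded network*. It has a node $(v,\theta)$ for each $v\in V$ and $\theta\in[T]$. Each arc $a=(v,w)$ has copies from $(v,\theta)$ to $(w,\theta+\tau_a)$ of capacity $u_a$, carrying $F_a(\theta)-F_a(\theta-1)$. Uncapacitated *holdover arcs* from $(v,\theta)$ to $(v,\theta+1)$ carry $I_v(\theta)$. Node $(v,1)$ has supply $b_v^+$, and node $(v,T)$ has demand $b_v^-$.

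Temporally repeated flows use each $s$-$t$ path $p$ at a constant rate during $[0,T-\tau(p))$. They can be far from optimal for costs in $\{0,1\}$ [1]. The same is true for unit costs.

**Lemma 4.** *Temporally repeated flows give no constant-factor approximation for unit-cost MPCF.*

*Proof.* Let $k\ge3$. Take arcs $(s,v),(v,w),(w,t)$ of transit time $1$ and arcs $(s,w),(v,t)$ of transit time $k$, all of capacity one. Let $T=2k$ and $D=2k-2$. A temporally repeated flow with rate $y$ on $(s,v,w,t)$ has value at most $(2k-3)y+(2k-2)(1-y)=D-y$. It must therefore saturate the two other paths, and its cost at time $k$ is $2k-2$.

Now send flow at rate one into $(s,v,w,t)$ during $[0,2k-3)$, but divert the unit that reaches $v$ during $[k-1,k)$ to $(v,t)$. Fill the resulting gap on $(w,t)$ with a unit that enters $(s,w)$ during $[0,1)$. This flow has value $D$. No arc ever holds more than one unit, so its peak cost is at most $5$. ∎

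Integrality, in contrast, costs only an additive term.

**Lemma 5.** *For unit costs, $\mathrm{OPT}_{\mathrm{int}}<\mathrm{OPT}+n$.*

*Proof.* Take an optimal discrete flow and impose the lower bounds $\lfloor I_v(\theta)\rfloor$ on the holdover arcs. The resulting static flow problem is feasible and has integer data, so it has an integral solution. The claim follows from (1). ∎

## 3 Complexity of unit-cost MPCF

**Theorem 6.** *There are constants $C_0$ and $\varepsilon_0>0$ with the following property. Consider unit-cost $s$-$t$ instances, together with an integer $K$, in which*

- *the network consists of at most $C_0$ internally disjoint $s$-$t$ paths with at most three arcs each,*
- *every path has transit time greater than $T/2$, and*
- *$D$ is the maximum flow value.*

*On these instances, deciding $\mathrm{OPT}\le K$ is EXPTIME-complete and deciding $\mathrm{OPT}_{\mathrm{int}}\le K$ is NEXPTIME-complete. No deterministic Turing machine decides either question in time $T^{\varepsilon_0}$ times a polynomial in the input size.*

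By (1), a bound on the peak cost says that enough flow is waiting at every time. We use the stocks of inner nodes as variables and the time points as constraints. The proof has three steps. We encode a computation by a periodic formula, rewrite the formula so that every variable occurs only twice, and realise the result by a network.

### 3.1 Periodic formulas

**Definition 3** (*Periodic formula*). A periodic formula of *length* $M$ has variables $x(i)$, where $i\in[M]$ and $x$ ranges over a finite set of *types*. It consists of *templates*. A template $C$ has a non-empty integer interval $J_C\subseteq[M]$ and a non-empty list of *literals*. A literal $o$ is positive or negative, and has a type $x_o$ and an offset $d_o$ with $J_C+d_o\subseteq[M]$. A *solution* assigns values in $[0,1]$ to the variables such that
$$\sum_{o\in C\text{ positive}}x_o(i+d_o)+\sum_{o\in C\text{ negative}}\big(1-x_o(i+d_o)\big)\ge1\qquad\text{for all }C\text{ and }i\in J_C.$$
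The *size* of the formula is the total number of literals in its templates. We assume that every type occurs in some literal.

The next lemma is the standard tableau construction (cf. [3, 14, 16]). We include the proof because we need constant size.

**Lemma 7.** *Fix a language $L\in\mathrm{NTIME}(2^{O(m)})$. Given a word $w$ of length $m$, one can compute in polynomial time a periodic formula of size $O(1)$ and length $2^{O(m)}$ that has an integral solution if and only if $w\in L$. If $L\in\mathrm{DTIME}(2^{O(m)})$, one can also ensure that the formula has no solution at all for $w\notin L$.*

*Proof.* Let $\nu$ be the integer with binary expansion $1w$. We use a fixed deterministic one-tape machine. Its input consists of $\nu$ copies of a special letter, followed by a binary witness whose length is a fixed power of $\nu$. The machine accepts or rejects within $\nu^{O(1)}$ steps and then keeps its configuration. It accepts some witness if and only if $w\in L$. In the deterministic case we omit the witness.

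Choose $B=\nu^{O(1)}$ larger than the running time. Make it so large that the input fits into the middle of a tape of $B$ cells and the head never visits the first two or the last two cells. Write the first $B$ configurations one after another as $\sigma_1,\dots,\sigma_M$, where $M=B^2$. Each symbol is a tape letter, possibly paired with a state. There is a fixed function $\varphi$ with
$$\sigma_i=\varphi(\sigma_{i-B-1},\sigma_{i-B},\sigma_{i-B+1})\qquad\text{for }i>B+1.$$
This also holds at the borders between configurations, because $\varphi$ copies its middle argument when no argument carries the head.

Introduce a type $x_\sigma$ for each symbol $\sigma$, and the following clauses:

1. $x_{\sigma_i}(i)$ for the positions $i\le B+1$ outside the witness;
2. $x_0(i)\vee x_1(i)$ for the positions of the witness in the first configuration;
3. $\neg x_\sigma(i-B-1)\vee\neg x_{\sigma'}(i-B)\vee\neg x_{\sigma''}(i-B+1)\vee x_{\varphi(\sigma,\sigma',\sigma'')}(i)$ for all $\sigma,\sigma',\sigma''$ and $B+1<i\le M$;
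4. $\neg x_\sigma(i)$ for all $i\in[M]$ and all symbols $\sigma$ that contain the rejecting state.

The symbols in item 1 form $O(1)$ runs of equal symbols, so $O(1)$ templates suffice.

An accepting computation gives the integral solution $x_\sigma(i)=\mathbb 1[\sigma=\sigma_i]$. Conversely, take a solution, and assume it is integral if there is a witness. By items 1 and 2, some initial configuration satisfies $x_{\sigma_i}(i)=1$ for all $i\le B+1$. By item 3 and induction, its computation satisfies $x_{\sigma_i}(i)=1$ for all $i$. By item 4, this computation accepts. ∎

### 3.2 Shift systems

Flow that has time to spare on a path can spend it at one inner node or at another. A path therefore gives a variable that helps one constraint and harms one other. In addition, an arc capacity limits how fast a stock can grow. The following definition allows just these two features.

**Definition 4** (*Shift system*). A shift system of *length* $N$ has variables $y_e(\theta)\ge0$ for $e$ in a finite set $E$ and $\theta\in[N]$. We put $y_e(\theta)=0$ for $\theta\notin[N]$. It has $q$ *families* of constraints. Each $e\in E$ has two indices $j^+(e),j^-(e)\in[q]$ and an integer shift $d_e$ with $|d_e|\le N$, where $d_e\ne0$ if $j^+(e)=j^-(e)$. Family $j$ reads
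$$\sum_{e:\,j^+(e)=j}y_e(\theta+d_e)-\sum_{e:\,j^-(e)=j}y_e(\theta)\ \ge\ \gamma_j(\theta)\qquad(\theta\in[N]).\tag{2}$$
Here $\gamma_j$ is an integer step function with at most two jumps and $|\gamma_j|\le N$. Finally, some $e$ with $j^-(e)<j^+(e)$ are *marked*, and these must satisfy
$$y_e(\theta)-y_e(\theta-1)\le1\qquad(\theta\in[N]).\tag{3}$$

On their own, the constraints (2) describe a network flow problem. We use (3) to copy a value into many clauses. To this end, we add a sawtooth of slope one to the value. On each tooth, (3) then becomes a comparison between consecutive copies.

**Lemma 8.** *Given a periodic formula of size $P$ and length $M$, one can compute in polynomial time a shift system of length $N=PM$ with $|E|,q=O(P^2)$ such that:*

*(a) if the system has a solution, so does the formula, and likewise for integral solutions;*

*(b) if the formula has an integral solution, then the system has an integral solution with values at most $N$.*

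*Proof.* Number the literals $0,\dots,P-1$, with the positive ones first, and identify each literal with its number. Write $\langle i,r\rangle=(i-1)P+r+1$ for $i\in[M]$ and $0\le r<P$. We call $i$ the *block* and $r=\operatorname{sl}(\theta)$ the *slot* of $\theta=\langle i,r\rangle$.

*Step 1: a system with periodic right-hand sides.* Introduce a marked sequence $y_x$ for each type $x$ and an unmarked sequence $a_o$ for each literal $o$. For every type $x$ and every template $C$, require
$$-y_x(\theta)-\sum_{o\text{ positive},\ x_o=x}a_o(\theta)\ \ge\ -1-\operatorname{sl}(\theta),\tag{4}$$
$$y_x(\theta)-\sum_{o\text{ negative},\ x_o=x}a_o(\theta)\ \ge\ \operatorname{sl}(\theta),\tag{5}$$
$$\sum_{o\in C}a_o(\theta+Pd_o+o)\ \ge\ \mathbb 1\big[\langle\min J_C,0\rangle\le\theta\le\langle\max J_C,0\rangle\big]-\mathbb 1[\operatorname{sl}(\theta)\ne0].\tag{6}$$
Each sequence occurs once with each sign. We list the families (4) before the families (5), as required for marked sequences. Since the variables are non-negative, (6) is equivalent to
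$$\sum_{o\in C}a_o(\langle i+d_o,o\rangle)\ge1\qquad(i\in J_C).\tag{7}$$

Take a solution of (3)–(6), and put $\hat x(\theta)=1+\operatorname{sl}(\theta)-y_x(\theta)$. By (4) and (5), we have $0\le\hat x\le1$. Moreover, $a_o\le\hat x$ for positive literals of type $x$, and $a_o\le1-\hat x$ for negative ones. By (3), $\hat x$ is non-decreasing within each block.

Choose a slot $r^*$ such that all positive literals are at most $r^*$ and all negative literals are at least $r^*$. Set $x(i)=\hat x(\langle i,r^*\rangle)$. Then $a_o(\langle i,o\rangle)\le x_o(i)$ for positive $o$, and $a_o(\langle i,o\rangle)\le1-x_o(i)$ for negative $o$. By (7) we obtain a solution of the formula. It is integral if the solution of the system is.

Conversely, take an integral solution of the formula. Put $y_x(\langle i,r\rangle)=r+1-x(i)$. Let $a_o(\langle i,o\rangle)$ be $x_o(i)$ if $o$ is positive and $1-x_o(i)$ if $o$ is negative, and let $a_o$ vanish in all other slots. At most one $a_o$ is non-zero at any $\theta$, so (4) and (5) hold, and (7) is the formula itself. The sequence $y_x$ grows in steps of one within a block and is at most one in slot $0$, so (3) holds. All values are at most $P$.

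*Step 2: removing the periodic terms.* Each right-hand side in (4)–(6) has the form $\gamma(\theta)-\rho_{\operatorname{sl}(\theta)}$, where $\gamma$ is as in Definition 4 and $\rho_0,\dots,\rho_{P-1}\in\{0,\dots,P\}$. For (5), take $\gamma=P$ and $\rho_r=P-r$.

For each of these families and each slot $r$, introduce three new unmarked sequences $z_r,\bar z_r,k_r$. Add $\sum_rz_r(\theta)$ to the left-hand side of the family, and replace its right-hand side by $\gamma(\theta)$. Then add the families
$$-z_r(\theta)-\bar z_r(\theta)\ \ge\ -\rho_r,\tag{8}$$
$$k_r(\theta-P)-k_r(\theta)+\bar z_r(\theta)\ \ge\ \rho_r-M\rho_r\,\mathbb 1[\theta=r+1].\tag{9}$$
The result is a shift system with $O(P^2)$ sequences and families.

The sequence $k_r$ is a reservoir that is filled only in slot $r$. Adding (8) and (9) gives
$$z_r(\theta)+k_r(\theta)\le k_r(\theta-P)+M\rho_r\,\mathbb 1[\theta=r+1].$$
By induction over the blocks, $z_r$ and $k_r$ vanish outside slot $r$. By (8), $z_r\le\rho_r$. Hence $\sum_rz_r(\theta)\le\rho_{\operatorname{sl}(\theta)}$, so every solution satisfies (4)–(6). This proves (a).

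For (b), set $z_r(\theta)=\rho_r\mathbb 1[\operatorname{sl}(\theta)=r]$ and $\bar z_r=\rho_r-z_r$. Let $k_r(\langle i,r\rangle)=(M-i)\rho_r$, and let $k_r$ vanish in the other slots. Then (8) and (9) hold with equality, $\sum_rz_r(\theta)=\rho_{\operatorname{sl}(\theta)}$, and all values are at most $N$. ∎

### 3.3 The network

**Lemma 9.** *Given a shift system with $|E|,q=O(1)$ and $N\ge2$, one can compute in time polynomial in $\log N$ an instance as in Theorem 6, with $O(1)$ paths and $T=O(N)$, such that:*

*(a) a feasible flow of peak cost at most $K$ yields a solution of the system, which is integral if the flow is;*

*(b) an integral solution with values at most $N$ yields an integral feasible flow of peak cost at most $K$.*

*Proof.* Let $T=4(q+1)N$ and $\Theta_j=4jN$. Family $j$ will be checked at the times $\Theta_j+\theta$ with $\theta\in[N]$, which we call *window $j$*.

The network consists of internally disjoint $s$-$t$ paths, which we call *lines*. The *position* of a node is its distance from $s$ along its line. A line of transit time $T-S$ has *slack* $S$. On every line, the last arc will have the smallest capacity. If this capacity is $u$, the line can deliver exactly $uS$ units. We let $D$ be the sum of these amounts, so every feasible flow uses every line fully.

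We first describe the possible flows on a line with arcs $a_1,\dots,a_k$. Let $p_i$ be the position of the head of $a_i$, let $p_0=0$, and put $\bar F_i(\theta)=F_{a_i}(p_{i-1}+\theta)$. The stock of the $i$-th inner node at time $p_i+\theta$ is $\bar F_i(\theta)-\bar F_{i+1}(\theta)$. We have $\bar F_1(0)=0$, and $\bar F_k$ is constant from $S$ on. Hence the flows of value $uS$ on the line correspond to the functions with slopes in $[0,u_{a_i}]$ that satisfy
$$uS\ge\bar F_1(\theta)\ge\dots\ge\bar F_k(\theta)=u\theta\quad(0\le\theta\le S),\qquad\bar F_1(0)=0,\tag{10}$$
and are constant outside $[0,S]$. In particular, a node at position $p$ holds stock only strictly between the times $p$ and $p+S$. All flow of the line has left $s$ by time $S$, and none has reached $t$ by time $T-S$.

**Variable lines.** For each $e\in E$, create a line with three arcs and slack $N+1$. Its inner nodes are a *plus node* at position $\Theta_{j^+(e)}-d_e$ and a *minus node* at position $\Theta_{j^-(e)}$. These positions are distinct and lie in $[3N,T-3N]$, so all transit times are positive. If $e$ is marked, the plus node comes second.

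The first arc has capacity $N^2+N$ and the last arc has capacity $N^2$. The middle arc has capacity $N^2+1$ if $e$ is marked, and $2N^2$ otherwise. For the plus or minus node at position $p$, denote its stock at time $p+\theta$ by $Y_e^+(\theta)$ or $Y_e^-(\theta)$. Both vanish at integers $\theta\notin[N]$.

**Claim 1.** *Every feasible flow satisfies $Y_e^+(\theta)+Y_e^-(\theta)\le N\theta$ on $[N]$, and $Y_e^+$ satisfies (3) if $e$ is marked. Conversely, any non-negative integer sequences with $Y_e^+(\theta)+Y_e^-(\theta)=N\theta$ on $[N]$, where $Y_e^+$ satisfies (3) if $e$ is marked, arise from an integral flow on the line.*

*Proof.* By (10), the two stocks add up to $\bar F_1(\theta)-N^2\theta\le N\theta$. The stock of the second node is $Y(\theta)=\bar F_2(\theta)-N^2\theta$. If $e$ is marked, the capacity of the middle arc lets it grow by at most one per step.

Conversely, let $Y$ be the sequence prescribed for the second node. For $0\le\theta\le N$, put $\bar F_1(\theta)=(N^2+N)\theta$ and $\bar F_2(\theta)=N^2\theta+Y(\theta)$. At $\theta=N+1$, let both equal $N^2(N+1)$, which is also the value of $\bar F_1(N)$. Then (10) holds. Since $0\le Y\le N^2$, the increments of $\bar F_2$ lie in $[0,2N^2]$. They are at most $N^2+1$ if $e$ is marked. ∎

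Let $m_j$ be the number of $e$ with $j^-(e)=j$. Define
$$R_j(\Theta_j+\theta)=\gamma_j(\theta)+m_jN\theta\qquad(\theta\in[N]),$$
let $R_j$ vanish at all other integers, and put $R=\sum_jR_j$. We want to require that the variable lines hold a stock of at least $R$. A bound on the peak cost is the same at all times, so we add lines that make up the difference.

**Tent lines.** A *tent* with integer breakpoints $1\le\xi_0<\xi_1<\xi_2\le T-1$ and height $h>0$ is zero outside $(\xi_0,\xi_2)$, equals $h$ at $\xi_1$, and is linear in between. Suppose that its slopes are integers. We realise it by a line with two arcs, slack $S=\xi_2-\xi_0$ and an inner node at position $\xi_0$. The last arc has capacity $u=h/(\xi_2-\xi_1)$, and the first arc has capacity $u+h/(\xi_1-\xi_0)$.

By (10), the stock at time $\xi_0+\theta$ with $0\le\theta\le S$ is at most
$$\min\Big\{\frac{h\theta}{\xi_1-\xi_0},\ u(S-\theta)\Big\},$$
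which is the value of the tent. Sending flow into the first arc as early as possible is integral and attains this bound at all times.

**Claim 2.** *One can compute an integer $\Delta>0$ and $O(1)$ tents with integer slopes and $\xi_2-\xi_0\le3N$ whose sum equals $\Delta-R$ at all integers in $[2,T-2]$.*

*Proof.* For integers $\xi>\Theta_j$, let $\kappa_{j,\xi}=R_j(\xi-1)-2R_j(\xi)+R_j(\xi+1)$. Since $R_j$ has $O(1)$ linear pieces, these numbers vanish outside a set $X_j\subseteq[\Theta_j+1,\Theta_j+N+1]$ of size $O(1)$, which we take non-empty. Let $\phi_{j,\xi}$ be the tent with breakpoints $\Theta_j-1,\Theta_j,\xi$ and height $\xi-\Theta_j$. At all integers,
$$R_j=\sum_{\xi\in X_j}\kappa_{j,\xi}\,\phi_{j,\xi}.$$
Indeed, both sides vanish below $\Theta_j$. For $\theta\ge\Theta_j$, the right-hand side is $\sum_{\xi>\theta}\kappa_{j,\xi}(\xi-\theta)$, which telescopes to $R_j(\theta)$.

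Fix $j$ and $\xi\in X_j$. As $T=O(N)$, we can choose $O(1)$ integer grid points that start with $1,2$, end with $T-2,T-1$, have gaps of at most $N+1$, and contain $\Theta_j-1,\Theta_j,\xi$ consecutively. Let $\Delta_{j,\xi}$ be a common multiple of the gaps that exceeds $|\kappa_{j,\xi}|(N+1)$ and is of size $N^{O(1)}$.

On every three consecutive grid points, place a tent of height $\Delta_{j,\xi}$. The one exception is the tent with apex $\Theta_j$, which gets height $\Delta_{j,\xi}-\kappa_{j,\xi}(\xi-\Theta_j)$. These tents have positive heights, integer slopes and width at most $2N+2\le3N$. On $[2,T-2]$ they add up to $\Delta_{j,\xi}-\kappa_{j,\xi}\phi_{j,\xi}$. Take all these tents for all pairs $(j,\xi)$, and let $\Delta=\sum_{j,\xi}\Delta_{j,\xi}$. ∎

**The instance.** The network consists of the variable lines, one line for each tent in Claim 2, and an arc $(s,t)$ of capacity $\Delta$ and transit time $T-2$. All slacks are at most $3N<T/2$. Put $K=D-\Delta$. By (1), the peak cost is at most $K$ if and only if the total stock is always at least $\Delta$.

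Consider a time $\Theta_j+\theta$ in window $j$. It lies in $[3N,T-3N]$, so $s$ and $t$ hold nothing. A plus or minus node of another family $j'$ holds stock at integer times only within $[\Theta_{j'}-N+1,\Theta_{j'}+2N]$, which misses window $j$. Thus the variable lines hold exactly
$$\sum_{e:\,j^+(e)=j}Y_e^+(\theta+d_e)+\sum_{e:\,j^-(e)=j}Y_e^-(\theta).\tag{11}$$

For (a), suppose that the peak cost is at most $K$. The tent lines hold at most $\Delta-R(\Theta_j+\theta)$, so (11) is at least $\gamma_j(\theta)+m_jN\theta$. By Claim 1, $Y_e^-(\theta)\le N\theta-Y_e^+(\theta)$. Hence $y_e=Y_e^+$ satisfies (2), and it satisfies (3) by the same claim.

For (b), use Claim 1 to realise $Y_e^+=y_e$ and $Y_e^-(\theta)=N\theta-y_e(\theta)\ge0$. Let every tent line attain its tent. In the windows, (2) shows that (11) is at least $R$, so the total stock is at least $\Delta$. At the other integers in $[2,T-2]$, the tent lines alone hold $\Delta$. Finally, the arc $(s,t)$ carries $2\Delta$ units at rate $\Delta$. So $s$ holds at least $\Delta$ at times $0$ and $1$, and $t$ holds at least $\Delta$ at times $T-1$ and $T$. The flow is discrete, so checking integer times suffices. ∎

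*Proof of Theorem 6.* By Remark 3, $\mathrm{OPT}$ is the value of a linear programme of exponential size. An integral flow can be guessed and checked in exponential time. This gives membership in EXPTIME and NEXPTIME.

By padding, $\mathrm{DTIME}(2^{O(m)})$ contains an EXPTIME-complete language and $\mathrm{NTIME}(2^{O(m)})$ contains a NEXPTIME-complete language. Apply Lemmas 7, 8 and 9 to each of them. In both cases, $w\in L$ if and only if $\mathrm{OPT}_{\mathrm{int}}\le K$. In the deterministic case, $w\notin L$ even implies $\mathrm{OPT}>K$. This proves both hardness statements.

By the time hierarchy theorem, some language lies in $\mathrm{DTIME}(4^m)$ but not in $\mathrm{DTIME}(2^m)$. Its instances have input size $m^{O(1)}$ and $T=O(2^{cm})$ for a constant $c$. With $\varepsilon_0=1/(2c)$, an algorithm as in the last statement would decide this language in time $O(2^m)$, a contradiction. We take $C_0$ to be a bound on the number of paths for these three fixed languages. ∎

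## 4 Peak cost and average cost

We return to arbitrary networks and balances. Although the optimal peak cost is hard to determine, it is always close to the optimal average cost.

**Theorem 10.** *Every unit-cost instance satisfies $\mathrm{AVG}\le\mathrm{OPT}\le2\,\mathrm{AVG}$. Moreover, some flow without waiting has minimum total cost and peak cost at most $2\,\mathrm{AVG}$.*

The factor two is tight. The maximum flow on a single arc of transit time $T/2$ has peak cost $D$ and average cost $D/2$.

The theorem rests on the following structural lemma. Its proof applies a cycle exchange, familiar from the comparative statics of network flows [8], to an optimal flow and a time-shifted copy of it.

**Lemma 11.** *There is a discrete feasible flow without waiting and of minimum total cost in which every stock function $I_v$ is convex on $[0,T]$.*

*Proof.* For integers $i\le j$, let $G[i,j]$ be the time-expanded network with layers $i,\dots,j$ and no holdover arcs. Add a *hub* node with uncapacitated arcs to all copies of sources and from all copies of sinks. For a circulation $z$, let $g_v(\theta)$ be the net flow from the hub to $(v,\theta)$. Discrete feasible flows without waiting are the circulations in $G[1,T]$ that respect the capacities and satisfy
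$$\sum_{\theta=1}^Tg_v(\theta)=b_v\qquad(v\in V).\tag{12}$$
Their stocks satisfy $I_v(\theta)-I_v(\theta-1)=-g_v(\theta)$. By Theorem 2 and Remark 3, it suffices to find a cheapest such circulation in which every $g_v$ is non-increasing.

Fix $\eta>0$, and let $z$ minimise the total cost plus $\eta\|z\|_2^2$ over this compact polytope. We show that $z$ has the desired monotonicity. A limit point for $\eta\to0$ then proves the lemma.

Move the constraints (12) into the objective with optimal Lagrange multipliers. The resulting objective $\Lambda$ is a sum of strictly convex functions of the arc flows. These functions are the same for all time copies of an arc, including the hub arcs. The circulation $z$ is the unique minimiser of $\Lambda$ among all circulations in $G[1,T]$ that respect the capacities. Let $z'$ be $z$ shifted one step earlier. It is the unique minimiser of $\Lambda$ in $G[0,T-1]$.

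Regard both circulations as lying in $G[0,T]$. Decompose $z'-z$ into flows on simple cycles that use an arc forwards only if $z'>z$ on it, and backwards only if $z'<z$ on it.

Suppose that one of these cycle flows $\chi$ avoids both layer $0$ and layer $T$. Then $z+\chi$ is feasible in $G[1,T]$ and $z'-\chi$ is feasible in $G[0,T-1]$. On each arc, the two new values lie between the two old values and have the same sum. Convexity gives $\Lambda(z+\chi)+\Lambda(z'-\chi)\le\Lambda(z)+\Lambda(z')$, which contradicts uniqueness.

So every cycle meets layer $0$ or layer $T$. The circulation $z$ vanishes on arcs incident to layer $0$, so these are used forwards. The only arcs entering layer $0$ come from the hub. Likewise, $z'$ vanishes on arcs incident to layer $T$, so these are used backwards. The only arcs leaving layer $T$ go to the hub. In both cases the cycle steps from the hub directly to layer $0$ or $T$.

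A simple cycle leaves the hub only once. Hence no cycle steps from the hub to a node $(v,\theta)$ with $1\le\theta<T$. The net flow from the hub to such a node is therefore at most as large in $z'$ as in $z$. This means $g_v(\theta+1)\le g_v(\theta)$. ∎

*Proof of Theorem 10.* A maximum is at least an average, so $\mathrm{OPT}\ge\mathrm{AVG}$. Take the flow $f$ from Lemma 11 and let
$$h_v(\theta)=b_v^+-b_v\theta/T-I_v(\theta).$$
This function is concave and vanishes at $0$ and $T$. Its graph lies above the triangle with base $[0,T]$ and apex at its maximum $\beta_v$, so $\beta_v\le\frac2T\int_0^Th_v$. By (1), $\sum_vh_v(\theta)=c(f,\theta)$. We obtain numbers $\beta_v\in[0,D]$ with
$$I_v(\theta)\ge b_v^+-b_v\theta/T-\beta_v\quad\text{for all }v,\theta,\qquad\qquad\sum_v\beta_v\le2\,\mathrm{AVG}.\tag{13}$$
In particular, $c^{\max}(f)\le\sum_v\beta_v\le2\,\mathrm{AVG}$. ∎

The peak cost ignores the time that a vehicle needs to reach its next load. Inequality (13) bounds the effect of this simplification. We treat vehicles as divisible, like the flow.

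**Corollary 12.** *Suppose that each moving unit of flow needs one vehicle and that the initial positions of the vehicles can be chosen. Suppose also that an empty vehicle gets from a sink $w$ to a source $v$ within the shortest $v$-$w$ transit time $d(v,w)$, without using arc capacity. Then the minimum fleet size lies between $\mathrm{OPT}$ and $3\,\mathrm{OPT}$.*

*Proof.* The lower bound is clear. Decompose the flow of Lemma 11 into paths, and let $m_{vw}$ be the amount sent from $v$ to $w$. Then $\sum_{v,w}m_{vw}d(v,w)\le T\cdot\mathrm{AVG}$, where we sum over pairs with $m_{vw}>0$. Place $\beta_v$ vehicles at each terminal $v$, and another $\sum_wm_{vw}d(v,w)/T$ at each source $v$. These are at most $3\,\mathrm{AVG}$ vehicles. Send empty vehicles from $w$ to $v$ at the constant rate $m_{vw}/T$.

By time $\theta$, a source $v$ has had at least $\beta_v+b_v\theta/T$ vehicles and has dispatched $b_v-I_v(\theta)$. A sink $w$ has had $\beta_w+I_w(\theta)$ vehicles and has dispatched $|b_w|\theta/T$. By (13), neither runs out. ∎

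## 5 Approximation algorithms

The proof of Theorem 10 works in a network of exponential size. We now obtain its bound in polynomial time, together with a second guarantee.

**Theorem 13.** *Let a unit-cost instance with any number of sources and sinks be given. One can compute a feasible fractional flow with piecewise constant rates and peak cost*

*(a) at most $2\,\mathrm{AVG}\le2\,\mathrm{OPT}$, in polynomial time;*

*(b) at most $\mathrm{OPT}+\varepsilon D$, for any given $\varepsilon\in(0,1]$, in time polynomial in the input size and $1/\varepsilon$.*

Both algorithms work with lower bounds on the stocks. Rounding such bounds down never destroys feasibility, which is why the time horizon and the demands are met exactly.

**Definition 5** (*Target*). A target $J$ consists of functions $J_v\colon\{0,\dots,T\}\to\mathbb R_{\ge0}$ with $J_v(0)=b_v^+$ and $J_v(T)=b_v^-$. We extend them to $[0,T]$ by linear interpolation. The target is *attainable* if some feasible flow has $I_v\ge J_v$ for all $v$. As an input, $J$ is given by a partition of $\{0,\dots,T\}$ into intervals, called *pieces*, on which all $J_v$ are affine with rational coefficients.

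By (1), a flow that attains $J$ has cost at most $L_J(\theta):=D-\sum_vJ_v(\theta)$ at time $\theta$. The next lemma combines cuts over time [6] with the technique of Hoppe and Tardos [10] for modelling time windows by additional terminals.

**Lemma 14.** *A target $J$ is attainable if and only if*
$$\sum_{v\in V}J_v(\alpha_v)\ \le\ D+\sum_{a=(v,w)\in A}u_a(\alpha_w-\alpha_v-\tau_a)^+\qquad\text{for all }\alpha\in\{0,\dots,T\}^V.\tag{14}$$
*In polynomial time, one can find either a violating vector $\alpha$ or a flow with piecewise constant rates that attains $J$.*

*Proof.* Subtract $J$ from the flow on the holdover arcs. Then attainability becomes a static transshipment problem in which $(v,\theta)$ has supply $J_v(\theta-1)-J_v(\theta)$. By the supply–demand theorem [6], this problem is feasible if and only if no node set has a net demand larger than its entering capacity. Only sets without entering holdover arcs matter, and these have the form $\{(v,\theta):\theta\le\alpha_v\}$. The net demand of such a set is $\sum_vJ_v(\alpha_v)-D$, and its entering capacity is the last sum in (14). This proves the equivalence.

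*Finding a violation.* Let $\Psi(\alpha)$ be the right-hand side of (14) minus the left-hand side. Each term of $\Psi$ depends on one coordinate or is a convex function of a difference of two coordinates. Hence $\Psi$ is submodular. Let $Q_1,\dots,Q_k$ be the pieces in increasing order. For $i\in[k]^V$, put
$$\psi(i)=\min\{\Psi(\alpha):\alpha_v\in Q_{i_v}\text{ for all }v\}.$$
If $\alpha$ and $\alpha'$ lie in the boxes $i$ and $i'$, then $\alpha\vee\alpha'$ and $\alpha\wedge\alpha'$ lie in the boxes $i\vee i'$ and $i\wedge i'$. So $\psi$ is submodular as well.

Each $J_v$ is affine on a box. With one extra variable per arc for the positive part, $\psi(i)$ is the value of a linear programme of polynomial size with a totally unimodular matrix and integer right-hand sides. The lattice $[k]^V$ is a ring family on at most $nk$ elements, so $\psi$ can be minimised in polynomial time [9].

*Finding a flow.* Let $J$ be attainable. For each $v$, split $[0,T]$ at integers into $O(k)$ intervals on which $J_v$ has constant slope. Consider such an interval $[\theta_1,\theta_2]$ with slope $-r$.

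- If $r>0$, add a source with supply $r(\theta_2-\theta_1)$. Join it to $v$ by an arc of capacity $r$ and transit time $\theta_1$.
- If $r<0$, add a sink with demand $|r|(\theta_2-\theta_1)$. Join $v$ to it by an arc of capacity $|r|$ and transit time $T-\theta_2$.

Give all original nodes balance zero. This instance is feasible: take a flow that attains $J$, and let each new terminal deliver to or draw from $v$ at rate $|r|$ during $[\theta_1,\theta_2)$. We compute some feasible flow by Theorem 1.

In the computed flow, by any time $\theta$, each new source has delivered at most as much as in this schedule, and each new sink has drawn at least as much. So the net amount that $v$ has received from new terminals is at most $b_v^+-J_v(\theta)$, with equality at $\theta=T$. The stock of $v$ in the new instance is non-negative, and it is zero at time $T$. Therefore the restriction of the flow to $A$ satisfies $I_v\ge J_v\ge0$ and $I_v(T)=b_v^-$. ∎

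*Proof of Theorem 13.* (a) For $\beta\in[0,D]^V$, let $J^\beta$ be the target with
$$J^\beta_v(\theta)=(b_v^+-b_v\theta/T-\beta_v)^+\qquad(\theta\in[T-1]).$$
It has $O(n)$ pieces, and $L_{J^\beta}\le\sum_v\beta_v$. The vectors $\beta$ for which $J^\beta$ is attainable form a polytope. Its inequalities arise from (14) by replacing each positive part on the left by one of its two linear terms, so they have polynomial encoding length. Lemma 14 separates over this polytope, as we can choose the terms that are active at the given $\beta$.

We minimise $\sum_v\beta_v$ by the ellipsoid method [9]. By (13), the minimum is at most $2\,\mathrm{AVG}$. Lemma 14 then provides the flow.

(b) We may assume that $1/\varepsilon$ is an integer. Let $\eta=\varepsilon/3$. We first show how to keep a weighted average of the costs small.

**Claim 1.** *Let $\mu$ be a piecewise constant probability vector on $[T-1]$. In time polynomial in the input size, in $1/\eta$ and in the size of $\mu$, one can compute an attainable target $J$ with*
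$$\sum_\theta\mu(\theta)L_J(\theta)\le\mathrm{OPT}+\eta D.$$
*It is constant on each of $O(n/\eta)$ pieces, and its encoding length is polynomial in the input size and $1/\eta$ alone.*

*Proof.* Split $[T-1]$ greedily into intervals, each of which is a single point or has $\mu$-mass at most $\eta/(2n)$. Any two consecutive intervals have mass greater than $\eta/(2n)$, so there are $O(n/\eta)$ of them. The attainable targets that are constant on these intervals form a polytope. It is described by non-negativity and by (14), whose coefficients are now $0$ or $1$. By Lemma 14 and the ellipsoid method, we find a vertex that minimises $\sum_\theta\mu(\theta)L_J(\theta)$. A vertex has the stated encoding length.

To bound its value, decompose an optimal discrete flow into paths in the time-expanded network. If a path leaves a node of $G$ and later returns to it, replace the detour by waiting. This increases the flow on no arc of $G$. Afterwards, each path contributes to $I_v$ during a single interval, so $I_v$ has total variation at most $2D$.

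Let $J_v$ be the minimum of $I_v$ on each interval of the partition. This target is attainable. It loses nothing on single points, so
$$\sum_\theta\mu(\theta)\big(I_v(\theta)-J_v(\theta)\big)\le\frac{\eta}{2n}\cdot2D.$$
Summing over $v$ and using (1) proves the claim. ∎

We now use multiplicative weights [2] for $k=\lceil\log_2T\rceil/\eta^2$ rounds. In round $r$, apply Claim 1 with $\mu$ proportional to
$$w_r(\theta)=\prod_{i<r}\big(1+\eta L_i(\theta)/D\big),$$
and let $L_r=L_J$ for the resulting target $J$. Attainability implies $0\le L_r\le D$. Each $w_r$ is a step function with $O(kn/\eta)$ pieces and values of polynomial encoding length. So all rounds take polynomial time.

By Claim 1, each round multiplies the total weight by at most $\exp(\eta\,\mathrm{OPT}/D+\eta^2)$. Moreover, $\ln(1+\eta x)\ge\eta x-\eta^2$ for $x\in[0,1]$. For every $\theta\in[T-1]$, we get
$$\frac\eta D\sum_{r=1}^kL_r(\theta)-k\eta^2\ \le\ \ln w_{k+1}(\theta)\ \le\ \ln T+k\Big(\frac{\eta\,\mathrm{OPT}}D+\eta^2\Big).$$
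Hence $\frac1k\sum_rL_r(\theta)\le\mathrm{OPT}+3\eta D$. This bound extends to $[0,T]$ by interpolation, since every $L_r$ vanishes at $0$ and $T$. Compute flows that attain the $k$ targets by Lemma 14. Their average is feasible and has peak cost at most $\mathrm{OPT}+\varepsilon D$. ∎

**Corollary 15.** *Let $\ell$ be the shortest transit time from a source to a sink. Fractional unit-cost MPCF has a $(1+\varepsilon)$-approximation with running time polynomial in the input size, $1/\varepsilon$ and $T/\ell$. In particular, it has an FPTAS on the instances of Theorem 6.*

*Proof.* Every unit travels for at least $\ell$ time units, so $\mathrm{OPT}\ge\mathrm{AVG}\ge D\ell/T$. Apply Theorem 13(b) with accuracy $\varepsilon\ell/T$. ∎

## 6 Conclusion and outlook

We determined the complexity of minimum-peak-cost flows over time with unit costs and free waiting. The exact decision problem is EXPTIME-complete, and its integral discrete-time version is NEXPTIME-complete, already on a constant number of parallel paths. The only decision in these instances is when and where flow waits. On the other hand, in every unit-cost network, waiting reduces the fractional optimum by a factor of at most two, and a 2-approximation can be computed in polynomial time.

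Several questions remain. For fractional flows, our reduction gives no useful lower bound on $\mathrm{OPT}-K$ in No-instances. It therefore does not settle the complexity of computing polynomially many digits of the optimum. It also uses several paths and a short time horizon, and we do not know whether the hardness persists on a single path or for the long time horizons of [1]. Finally, we do not know whether unit-cost MPCF has a polynomial-time approximation scheme when $T/\ell$ is unbounded.

## References

[1] M. Anapolska, E. Ahrens, C. Büsing, F. Engelhardt, T. Gersing, C. Mathwieser, S. Schmitz and S. Wrede. Minimum-peak-cost flows over time. arXiv:2507.09688, 2025.

[2] S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[3] D. Dobkin, R. J. Lipton and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8(2):96–97, 1979.

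[4] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36(6):1600–1630, 2007.

[5] L. Fleischer and É. Tardos. Efficient continuous-time dynamic network flow algorithms. *Operations Research Letters*, 23:71–80, 1998.

[6] L. R. Ford and D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

[7] D. Frascaria and N. Olver. Algorithms for flows over time with scheduling costs. arXiv:1912.00082, 2019.

[8] F. Granot and A. F. Veinott. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research*, 10(3):471–497, 1985.

[9] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25(1):36–62, 2000.

[11] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.

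[12] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.

[13] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: the series-parallel case. *Networks*, 43(3):153–162, 2004.

[14] M. V. Marathe, H. B. Hunt III, D. J. Rosenkrantz and R. E. Stearns. Theory of periodically specified problems: complexity and approximability. In *IEEE Conference on Computational Complexity*, 1998.

[15] V. Melkonian. Flows in dynamic networks with aggregate arc capacities. *Information Processing Letters*, 101(1):30–35, 2007.

[16] J. B. Orlin. The complexity of dynamic/periodic languages and optimization problems. Sloan Working Paper 1679-85, MIT, 1985.

[17] M. Skutella. An introduction to transshipments over time. arXiv:2312.04991, 2023.
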